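# Unbounded Until for POMDPs Is Decidable up to Small Support-Preserving Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal probability of an unbounded until property in a partially observable Markov decision process (POMDP) cannot be approximated by any algorithm. We show that this obstacle disappears once the model is given an arbitrarily small relative tolerance. A perturbation multiplies each joint transition and observation probability by a factor close to one, which may depend on the whole history. Impossible transitions stay impossible. For every finite POMDP, we prove that the unbounded value exceeds the best perturbed value at a computable horizon by at most a prescribed error. No assumption is made on observations or mixing. This gives a stopping rule for value iteration and a sound abstraction refinement procedure for finite rational POMDPs. The procedure terminates whenever the specification is violated, or holds with a margin under all sufficiently small perturbations. The horizon is computable but enormous, and no complexity bound is claimed.

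## I. Introduction

POMDPs describe controllers that act on incomplete information. A basic verification problem asks whether every observation-based adversary keeps the probability of $\phi_1\,\mathcal U\,\phi_2$ below a threshold. Zhang, Wu and Lin [1] developed counterexample-guided abstraction refinement (CEGAR) for the finite-horizon problem and proposed removing the horizon. Without a horizon, however, the maximal probability cannot even be approximated [2], [3].

Abstraction suggests a different question. When states with slightly different transition probabilities are merged, the abstract state moves with probabilities that depend on the hidden past. A proof that tolerates all such merging is a proof about all small, history-dependent perturbations of the model. Can every specification that holds with this margin be proved?

In this article we show that it can, for every finite POMDP. The perturbations preserve zeros. This restriction is essential, since an arbitrarily small leak into the goal would make the problem trivial.

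### A. Our contributions

- We bound the unbounded value by a slightly more perturbed value at a computable horizon (Theorem 1).
- We introduce a scaled simulation, which replaces arbitrarily rare events by events of bounded rarity. We prove that it exists for all products of stochastic matrices whose positive entries are bounded below (Theorem 2).
- We derive a stopping rule for value iteration (Theorem 3) and a refinement procedure that is complete for robust specifications (Theorem 4).

### B. Related work

Undecidability already holds without observations [2]–[4]. It persists for automata whose numerical probabilities are unspecified but fixed in time [5]. Belief abstractions give sound bounds, with no general guarantee of convergence [6], [7]. The value is approximable for structural subclasses, such as revealing POMDPs [8] and posterior-deterministic POMDPs [9]. Our result restricts the precision of the question and leaves the POMDP unrestricted.

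The idea that noise can restore decidability is due to work on hybrid systems [10], [11]. The closest result is that of Colcombet and Daviaud [12], who compare min-plus automata up to a factor $1+\varepsilon$. It inspired Lemma 2, which we prove separately because we need a bound independent of the entries. The tracks of Section IV are a quantitative relative of the Blackwell–Sonin decomposition of nonhomogeneous chains [13], [14]. Lemma 1 is a Doob transform, and Lemma 10 is a random coding argument.

### C. Outline of the article

Section II states the main theorem. Section III introduces scaled simulation, and Section IV applies it to systems without observations. Section V treats general POMDPs and refinement. Section VI gives an example, and Section VII concludes. The appendix proves Lemma 2.

## II. Preliminaries

### A. System model and adversaries

A POMDP $\mathcal P=(S,\bar s,A,Z,T,O)$ has finite sets of states, actions and observations. Write
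$$P(s',z\mid s,a)=T(s,a,s')O(s',z).$$
Let $n=|S|$, and let $p>0$ be a rational lower bound on the nonzero values of $P$. An adversary chooses each action from the past actions and observations.

**Definition 1.** For $\varrho\ge1$, a *$\varrho$-perturbation* replaces $P(\cdot\mid s,a)$ at each time by a distribution $Q$ with $P/\varrho\le Q\le\varrho P$. The choice may depend on the entire history, including hidden states. Its *size* is $\varrho-1$.

### B. Specification

We consider $P_{\le\chi}[\phi_1\,\mathcal U\,\phi_2]$ with propositional $\phi_1,\phi_2$. Make the states satisfying $\phi_2$ or $\neg\phi_1$ absorbing, and call the former the goal. Let $v_\varrho^N$ be the maximal probability of reaching the goal within $N$ actions, over adversaries and $\varrho$-perturbations. Put $v_\varrho=\sup_Nv_\varrho^N$. The specification says that $v_1\le\chi$.

For a fixed finite adversary, backward induction gives an optimal perturbation depending only on the observed history and the current state. Hence $v_\varrho^N$ is computable from rational data.

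**Theorem 1.** *From $n$, $p$ and rationals $1\le\varrho<\varrho'$ and $\delta>0$, one can compute $N$ such that every POMDP with these parameters satisfies*
$$v_\varrho\le v_{\varrho'}^N+\delta .$$
*Thus, for rational POMDPs, one can compute a number in $[v_\varrho-\delta,\,v_{\varrho'}]$.*

### C. Conventions

Logarithms have base 2, and powers of vectors are taken entrywise. All constants are computable. *Bounded* means bounded in terms of the parameters already chosen, independently of the given word or adversary. For parameters, $a\ll b$ means that $a$ is chosen sufficiently small after $b$.

A large parameter $\Lambda$ is chosen after the accuracies. The notation $\lesssim$ hides bounded factors independent of $\Lambda$. In exponents such as $O(\varepsilon)\Lambda$, the hidden constant is also independent of the accuracies.

## III. Scaled Simulation

### A. Tame classes

An *alphabet* is any set of stochastic $S\times S$ matrices, called letters. Some absorbing states may be designated as *sinks*. Nonzero entries are at least $p$, except in sink columns, where they are at least $p'\le p$. A word moves a random walker, and its matrix is the product of its letters.

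A class of words is *approximable* if, for every $\varepsilon$, each of its matrices is within $\varepsilon$ of the matrix of a bounded word under a perturbation of size $\varepsilon$. Rare events require a finer notion.

**Definition 2.** A *task* consists of:

- a word with matrix $M$, and a start state $g$;
- a set of *targets*, each a time paired with a non-sink state, which is hit from $g$ with probability $G>0$;
- a *rate* $\theta\in(0,1]$ and an *offset* $r\ge1$;
- a *loss* $f:S\to[0,2^r]$ with $(Mf)(g)\le G$.

Its *scale* is $\Lambda=\theta r$, and its *size* is $R=r+\log(1/G)$.

**Definition 3.** An *$\varepsilon$-solution* consists of a rate $0<\theta'\le\theta$ and one word with two perturbations of size $\varepsilon$. The *plain* version has matrix $M'$. The *marked* version starts at $g$ and has final law $m'$. With probability $G'$, it declares *success* at a stopping time, in a non-sink state. With $\Lambda'=\theta'R$, we require:

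- **(S0)** $\Lambda'\le C_\varepsilon\Lambda$, and either $\theta'=\theta$ or $\Lambda'\ge\Lambda/\varepsilon$.
- **(S1)** $G'\ge2^{-\varepsilon\Lambda'}G^{\theta'}$.
- **(S2)** $M'(s,s')\le2^{\varepsilon\Lambda'}M(s,s')^{\theta'}+2^{-\Lambda'/\varepsilon}$.
- **(S3)** $m'(s')/G'\le2^{\varepsilon\Lambda'}\big(2^{-r}+M(g,s')/G\big)^{\theta'}$.
- **(S4)** $m'f^\theta\le2^{\varepsilon\Lambda}G'$.
- **(S5)** Given any history up to success, the final law $\nu'$ satisfies $|\nu'-\nu|\le\varepsilon(\nu+2^{-r})^\theta$, where $\nu$ is the original final law from some target.

**Definition 4.** An approximable class is *tame* if, for every $\varepsilon$, all its tasks with $\Lambda\ge\Lambda_\varepsilon$ have $\varepsilon$-solutions of bounded length. The constants $C_\varepsilon,\Lambda_\varepsilon$ depend only on $n,p,\varepsilon$. The length may also depend on $p'$ and $\Lambda$.

Dividing $f$ shows that the weaker assumption $(Mf)(g)\le2^{\varepsilon r}G$ only doubles $\varepsilon$. We use such tasks freely.

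**Lemma 1 (tilting).** *For $0<\varepsilon\le1$ there is $\kappa=\kappa(\varepsilon,p)\in(0,\varepsilon]$ with the following property. Let $E$ be an event of positive probability in a finite process with law $P$. Suppose every transition after which $E$ is still possible has probability at least $p$, until $E$ is decided. Then some perturbation of size $\varepsilon$ has law $Q\le KP$, with equality on $E$, where*
$$P(E)^{-\kappa}/3\le K\le P(E)^{-\kappa}.$$
*It changes nothing once $E$ is decided. Given any history, $Q\ge P/(1+\varepsilon)$.*

*Proof.* Let $h_t$ be the conditional probability of $E$. Put $B=4/p$, $b=\varepsilon/5$, and
$$\ell_t=\big\lfloor\log_B\max_{u\le t}(h_u/h_0)\big\rfloor .$$
This level rises by at most one per transition. By the maximal inequality, it rises by $j$ more with conditional probability at most $B^{1-j}$.

Weight each run by $(1+b)^{\ell_{\rm end}}$ and normalize. The conditional mean weight lies in $(1+b)^{\ell_t}[1,1+3b]$. All claims follow with $\kappa=\log_B(1+b)$. ∎

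To *boost* an $\varepsilon'$-solution, tilt its marked version on success, taking $\varepsilon'\ll\kappa$. This preserves (S2)–(S5) and gives
$$G'\ge2^{-2\varepsilon'\Lambda'}G^{(1-\kappa)\theta'}.\tag{1}$$

**Lemma 2.** *For all $n,\varepsilon$ there is a computable $N$ with the following property. Let $D_1,\dots,D_m\in[0,\infty]^{n\times n}$ have min-plus product $D$. Give $D_i$ a weight $t_i>0$ and endpoints $g_{i-1},g_i\in S$. For any $\theta\in(0,1]$ and $V<\infty$, there are a subsequence whose endpoints form a path from $g_0$ to $g_m$, and factors $\lambda_i\in(0,1]$, such that:*

1. *its price $\sum\min(t_i,\lambda_it_i+1)$ is at most $(1+\varepsilon)\theta\sum_{i=1}^mt_i+N$;*
2. *the min-plus product of its matrices $\lambda_iD_i$ is at least $(1-\varepsilon)\theta\min(D,V)$.*

### B. Trees and links

We use two kinds of finite trees of *steps*. The first is a word cut into factors from a tame class, so each node has one child. The second is an adversary cut into subtrees. A step then has several exits $\omega$, with substochastic matrices $M_\omega$. A *position* is a node together with a state.

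A *reading* of a subtree lets the walker continue at a chosen set of exits. At every other exit, the walker is handed back to the original tree. For bookkeeping, it is then replaced by a random absorbing *token* from a fixed finite set. The law of the token depends on the position and is never perturbed. A reading thus has a stochastic matrix on states and tokens. Words need no tokens.

In this section we assume that readings of single steps are tame, with adversaries in place of words. Lemma 9 verifies this for the second kind. In an adversary, an unchanged step counts as one action. Subtrees of bounded depth are therefore approximable in both kinds.

**Lemma 3.** *Consider a reading of a tree of depth $O(\Lambda^2r)$. Let $L$ be its matrix, except that each token entry is the expected maximum, along the run, of that token's probability at a node. Let $g'$ be a non-sink state and $2^{-O(r)}\le G\le L(g,g')$. For large $\Lambda$, the task with matrix $L$, final target $g'$ and this value of $G$ has a bounded $\varepsilon$-solution with $\theta'=\theta$.*

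*Proof.* We may take $G=L(g,g')$ and let success mean ending at $g'$. It suffices to prove, for arbitrarily small $\varepsilon$, conditions (S1), (S2) and
$$m'(s')/G'\le2^{\varepsilon\Lambda}(L(g,s')/G)^\theta+2^{-\Lambda/\varepsilon}.\tag{2}$$
Take $\varepsilon'\ll\varepsilon$, let $N$ come from Lemma 2, and put $u=\varepsilon'\Lambda/N$.

*Sampling a run.* Let $H$ be the probability of ending at $g'$ from the current position. Sample a run conditioned on that event and cut it into stages. A stage ends when $H$ has grown by a factor $2^u$, after $\Lambda^3$ steps, or at a leaf. Split each stage into two *pieces*: its last step and the rest.

Suppose a piece goes from $g_{i-1}$ to $g_i$ through exit $\omega$. Let $t$ be the larger of 1 and its growth of $\log H$. Its *class* records its depth, $g_i$, and the integer parts of the growth and of all numbers
$$\log\big(M_\omega(s,s')/M_\omega(g_{i-1},g_i)\big).$$
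Values below $-\Lambda^2t$ are identified.

Reject the run if, in some stage, $H$ falls by a factor 8, one of these logarithms exceeds $\Lambda^2t$, or a class of conditional probability below $(\Lambda t)^{-c}$ occurs. The first event has probability at most $1/8$. The second has probability at most $n^32^{t+1-\Lambda^2t}$ for each depth and integer $t$. For the third, there are polynomially many classes in $\Lambda t$. For a large constant $c$, each stage is therefore accepted with probability at least $1/2$.

Accepted runs have at most $k=O(r/u)$ pieces, and their total probability is at least $2^{-k}$.

*Obtaining a word.* Let $L_i$ be the reading that continues at the exits in the class of piece $i$. Put $a_i=L_i(g_{i-1},g_i)$. Then $\log(1/a_i)$ lies between the growth minus 1 and the growth plus $O(\log\Lambda t)$. By concavity, as $\Lambda\to\infty$,
$$\textstyle\sum_i\log(1/a_i)\le\log(1/G)+o(r).$$

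Put $\tilde L_i=a_iM_\omega/M_\omega(g_{i-1},g_i)$. Define its token columns as in $L$, starting at the first node of the piece. Then $L_i\le2\tilde L_i+2^{1-\Lambda^2t}$.

A given sequence of exits and states is sampled with probability at most $\prod M_\omega(g_{i-1},g_i)$ times the growth factor of $H$. Summing over such sequences gives
$$\mathbb E\big[\textstyle\prod\tilde L_i;\ \text{accepted}\big]\le(4n\Lambda^3)^{k+1}L=2^{o(r)}L .$$
For token columns, apply the same count to prefixes. By Markov's inequality, some accepted run has $\prod\tilde L_i\le2^{o(r)}L$.

*Shortening it.* Apply Lemma 2 to $D_i=(-\log\tilde L_i)^+$, with weights $t_i=\varepsilon'+\log(1/a_i)/(2u)$. The price, multiplied by $2u$, is at most $\theta\log(1/G)+O(\varepsilon')\Lambda$. The number of selected pieces is bounded independently of $\Lambda$.

Approximate each selected piece of weight at most 1. A heavier piece is a single step. Replace it by a very accurate solution with final target $g_i$, zero loss, rate $\min(1,\lambda_i+1/t_i)$ and scale $2\Lambda/\varepsilon$. By (S0), its rate is unchanged.

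Use marked versions while the walker follows the states $g_i$, and plain versions afterwards. Multiplying (S1)–(S3) along each of the boundedly many state sequences gives (S1), (S2) and (2). ∎

Next we compose solutions. Fix $\theta,r,\Lambda=\theta r$ and $\varepsilon'\ll\kappa$. Suppose a construction with plain and marked versions ends with costs $e_0,\dots,e_d\in[0,1]$.

Call it a *record* for $(g,G,\varphi_0,\dots,\varphi_d)$, with rate $\theta_1\le\theta$, error $E$ and precision $\Pi\ge2$, if the following hold. Put $R_1=r+\log(1/G)$ and $\Lambda_1=\theta_1R_1$. Either $\theta_1=\theta$ or $\Lambda_1\ge\Lambda/\varepsilon'$, and
$$
\begin{aligned}
G'&\ge2^{-E}G^{(1-\kappa)\theta_1},\\
\mathbb E_s^{\rm plain}e_\sigma^\theta&\le2^E\varphi_\sigma(s)^{\theta_1}+2^{-\Pi\Lambda_1},\\
\mathbb E^{\rm marked}e_\sigma^\theta/G'&\le2^{2E}\big(2^{-r}+\varphi_\sigma(g)/G\big)^{\theta_1}.
\end{aligned}\tag{3}
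$$
Its *loss ratio* is $2^\Lambda\mathbb E^{\rm marked}e_0^\theta/G'$. A boosted solution is a record with $\varphi_\sigma=Me_\sigma$ and $E=O(\varepsilon')\Lambda_1$.

**Lemma 4.** *Take a record for $(g_1,G_1,\varphi)$ with $E\le\Lambda_1/2$. Let a link with matrix $L$ satisfy*
$$L(g,g_1)\gtrsim a,\qquad L\varphi_\sigma\lesssim\varphi'_\sigma,\qquad 2^r(L\varphi_0)(g)\le2^{\varepsilon'R_1}aG_1 .$$
*Suppose its task with probability $a$, rate $\theta_1$, offset $R_1$ and loss $2^r\varphi_0/G_1$ has a boosted solution of accuracy $\varepsilon_L\le\varepsilon'$. Suppose success leads to $g_1$ with probability $\gtrsim1$. Denote the solution's rate and scale by $\theta_2,\Lambda_2$.*

*Their concatenation is a record for $(g,aG_1,\varphi')$, with rate $\theta_2$ and error $E+O(\varepsilon')\Lambda_2$. The loss ratio grows by at most*
$$2^{\kappa(\Lambda-\Lambda_1)+2E+O(\varepsilon')\Lambda_1}.\tag{4}$$
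*These conclusions hold with precision $\Pi$ if $\varepsilon_L\le1/(\Pi+2)$ and the old precision is at least $(\Pi+2)C_{\varepsilon_L}$.*

*Proof.* Continue marked only after success and arrival at $g_1$. The precision assumptions make the additive terms negligible.

Either $\theta_2=\theta_1$ or $\Lambda_1\le\varepsilon'\Lambda_2$. Hence $y^{\theta_1}\le2^{\varepsilon'\Lambda_2}y^{\theta_2}$ for $y\le2^{R_1}$, and $G_1^{\theta_1}\ge2^{-\varepsilon'\Lambda_2}G_1^{\theta_2}$. The first two lines of (3) now follow from (1) and (S2).

By (S3), walkers that continue plain contribute at most
$$2^{2E+O(\varepsilon')\Lambda_2}\sum_s\Big(\big(2^{-R_1}+L(g,s)/a\big)\varphi_\sigma(s)/G_1\Big)^{\theta_2}$$
to the third line. This has the required form because $2^{-R_1}/G_1=2^{-r}$. For walkers that stay marked, use $a\varphi_\sigma(g_1)\lesssim\varphi'_\sigma(g)$.

By (S4), walkers that continue plain add loss at most $2^{\Lambda-\Lambda_1+E+O(\varepsilon')\Lambda_1}$ times the link's success probability. The old record succeeds with probability at least $2^{-E-(1-\kappa)(\Lambda_1-\theta_1r)}$. Division gives (4), since either $\theta_1r=\Lambda$ or $\Lambda\le\varepsilon'\Lambda_1$. ∎

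### C. Excursions

Declare some positions, including all leaves, to be *killing*. Assume that, from every position, the probability of making $\ell$ steps without arriving at one is at most $2^{1-\ell/\Lambda^2}$. An *excursion* runs until the next such arrival.

Targets may lie inside steps. Let $G(\pi)$ be the probability that the excursion from $\pi$ hits a target, and call $q(\pi)=\lceil r+\log(1/G(\pi))\rceil$ its size.

Give positions *launch weights* $\nu(\pi)\ge0$, and put $\Gamma=\sum\nu G$. Let $\mathrm{Occ}(\pi)$ be the $\nu$-weighted probability that an excursion starts a step at $\pi$. For a cost $e$ from positions to $[0,1]$, define
$$e^{[q]}(\pi)=\mathbb E_\pi\max_{0\le j\le q^4}e(X_j)\,\mathbf 1[e(X_j)\ge2^{-q^2}],$$
where the walk is not killed.

We will use one estimate repeatedly. Let $\psi\in[0,1]$ be harmonic, and let $K$ be a set of killing positions. Let $e$ be the expectation of $\psi\mathbf 1_K$ at the first killing position, counting the present one. Then, for $q\ge\Lambda$,
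$$e^{[q]}(\pi)\lesssim q^4\,\mathbb E_\pi\big[\psi(\text{first visit to }K);\ \text{it occurs within }q^5\text{ steps}\big].\tag{5}$$
Indeed, a value $e\ge2^{-q^2}$ owes at least half its amount to runs killed within $\Lambda^2(q^2+2)$ steps. Sum over $j$ and stop at the first visit to $K$. When (5) is summed over the times of a run, that visit is counted $O(q^5)$ times.

Finally, each position may carry a random *label* from a fixed finite set. For words, the label is the state.

**Lemma 5.** *For all $\varepsilon,d$ there is $\varepsilon''>0$ such that the following holds for large $\Lambda$. For adversaries, assume $\theta=1$. Let a cost $e$ satisfy*
$$2^r\sum_\pi\mathrm{Occ}(\pi)e^{[q]}(\pi)\le2^{\varepsilon''q}\Gamma\qquad(q\ge r).\tag{6}$$
*Let $e_1,\dots,e_d$ be further costs, possibly depending on the launch.*

*Then launches $\pi$ carrying three quarters of $\Gamma$ have a bounded* surrogate*: a construction with plain and marked perturbations of size $\varepsilon$ that ends by handing the walker back to the tree. With $G=G(\pi)$ and $q=q(\pi)$, it satisfies (S0), (S1), and*
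$$\mathbb E^{\rm plain}e_\sigma^{\theta'}\le2^{\varepsilon\Lambda'}(e_\sigma^{[q]})^{\theta'}+2^{-\Lambda'/\varepsilon}\quad\text{from each state at the node of }\pi,\tag{7}$$
$$\mathbb E^{\rm marked}e_\sigma^{\theta'}\le2^{\varepsilon\Lambda'}G'\big(2^{-r}+e_\sigma^{[q]}(\pi)/G\big)^{\theta'},\tag{8}$$
$$\mathbb E^{\rm marked}(2^re)^\theta\le2^{\varepsilon\Lambda}G'.\tag{9}$$
*Condition (S5) holds for labels, taken at the end of the step containing the target. For words, the surrogate replaces at most $q^4$ consecutive steps.*

*Proof.* Replace each $e_\sigma$ by the indicators of $e_\sigma\ge\tau$, for $\tau=2^{-i\varepsilon q/4}\ge2^{-2q/\varepsilon}$. The $[q]$-value of such an indicator is at most $e_\sigma^{[q]}/\tau$. It therefore suffices to prove (7) and (8), with better accuracy, for indicators. For these, the exponent on the left is immaterial.

Put $e_0=e$. Tokens record labels and Bernoulli variables whose means are the costs. Choose $\varepsilon''\ll\varepsilon'\ll\kappa\ll\varepsilon$.

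*Selecting links.* Sample a launch and its excursion, conditioned on hitting a target. From a position of size $q$, run until a step hits a target or ends at size $q'\le q/4$. In the former case put $q'=\lceil r\rceil$ and finish. Otherwise repeat. Each stage gives two links: its last step, and the steps before it.

At the start of a stage take $\varphi_\sigma=e_\sigma^{[q]}$. Before its last step, take the one-step expectation of $e_\sigma^{[q']}$. In both cases replace values below $2^{-q^2}$ by zero. After scaling, these truncations are smaller than every precision used below.

A link continues at exits in the same class as the sampled exit. The class records depth, state, size, and the integer parts of all $\log\varphi_\sigma(s)$. Thus $L\varphi\lesssim\varphi'$ for each link, up to truncation. The final link hands back at every exit.

With probability tending to one as $\Lambda\to\infty$, all stages have the following properties.

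1. They last at most $3\Lambda^2q$ steps, and the size stays below $2q$. The killing assumption and the maximal inequality bound the failure probability by $O(2^{-q})$.
2. Both classes have conditional probability at least $q^{-c}$, for a large constant $c$. This is a union bound over polynomially many classes and times.
3. Their first position satisfies $2^re^{[q]}\le2^{2\varepsilon''q}G$.
4. From the position before the last step, the probability of hitting a target through the sampled class is at least $2^{r-2\varepsilon''q'}e^{[q'+1]}$. In the final stage, this means hitting it within the step.

The errors in the first two items are summable because sizes decrease geometrically. For the last two, sum the exceptional probabilities with weights $\mathrm{Occ}/\Gamma$. By (6), the total is at most $\sum_{q\ge r}q^c2^{1-\varepsilon''q}$.

So launches carrying three quarters of $\Gamma$ admit such a run. Fix one. For a multi-step link, let $a$ be the probability of reaching its class without being killed. For a single step, use its actual probability. The product of these numbers from a position of size $q$ onwards equals its $G$ up to a factor $2^{O(\log^2q)}$. Use these products in the records. Lemma 3 or tameness solves each link, and items 3 and 4 give the loss hypothesis of Lemma 4.

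*Bounding the number of links.* Traverse the stages from the launch. After $i$ retained stages, Lemma 4 demands a computable precision $\Pi_i$, which increases with $i$. At a stage start of size $R\ge r/\varepsilon'$, form the signature consisting of its state and the integers
$$\big\lfloor\min\big(\log(1/\varphi_\sigma(s)),\,2\Pi_iR\big)/(\varepsilon'R)\big\rfloor .$$
Skip to the last stage start of size at least $r/\varepsilon'$ with the same state and no smaller integers, and retain its stage.

A record for the later position is also a record for the earlier one, at the same scale $\Lambda_1$. The error grows by $O(\varepsilon')\Lambda_1$.

No signature encountered later dominates an earlier one, since otherwise we would have skipped further. Dickson's lemma [15] states that every infinite sequence in $\mathbb N^k$ has terms $x_i\le x_j$ with $i<j$. Our $i$-th signature lies in a computable finite set. By König's lemma, the possible sequences have a maximal length, which exhaustive search computes. Below size $r/\varepsilon'$ there are only boundedly many stages.

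Compose the retained links backwards by Lemma 4. The scale at least doubles with each stage, so every record has error $O(\varepsilon')\Lambda_1$. By (4), the final loss ratio is at most $2^{\varepsilon\Lambda}$. Condition (S5) comes from the final link. ∎

**Corollary 1.** *Let $\theta=1$, and attach subprobability vectors $b_{\pi,\sigma}$ to each launch node. Suppose that, for all $q\ge\Lambda$,*
$$\sum_\pi\mathrm{Occ}(\pi)e^{[q]}(\pi)+\sum_{\pi,\sigma}\nu(\pi)\langle b_{\pi,\sigma},e_\sigma^{[q]}\rangle\lesssim q^{10}2^{-\Lambda/2}\Gamma .$$
*For every $\varepsilon$ and large $\Lambda$, some launch has a surrogate satisfying (S5) and $G'\ge2^{-C\Lambda}$, with $C$ independent of $\Lambda$. Its marked expectation of $e$, and its plain expectation of $e_\sigma$ from $b_{\pi,\sigma}$, are at most $2^{(\varepsilon-1/2)\Lambda}G'$.*

*Proof.* Apply Lemma 5 to $2^{-\Lambda/2}e$ with accuracy $\varepsilon'\ll\kappa$. By Markov's inequality, some launch it provides has $\langle b_{\pi,\sigma},e_\sigma^{[q]}\rangle\le q^{13}2^{-\Lambda/2}G$ for all $\sigma$. Boost its surrogate.

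Inequality (9) bounds the marked cost. By (1) and (7), the plain cost divided by $G'$ is at most
$$2^{O(\varepsilon')\Lambda'-\kappa(\Lambda'-\Lambda)-\theta'\Lambda/2}.$$
This suffices both when $\theta'=1$ and when $\Lambda'\ge\Lambda/\varepsilon'$. ∎

**Corollary 2.** *Take a task on a word as above whose suffixes are approximable. Suppose its first excursion hits a target with probability $\Gamma$, and $G+(Mf)(g)\le2^{\varepsilon''r}\Gamma$. For $\varepsilon''\ll\varepsilon$ and large $\Lambda$, it has a bounded $\varepsilon$-solution. In particular, products of boundedly many words from a tame class form a tame class.*

*Proof.* As costs, use the conditional expectations of $2^{-r}f$ and of the indicators of the final states. Estimate (5) gives (6). Follow the surrogate by an accurate approximation of the remaining suffix. For bounded products, only the end is killing. ∎

## IV. Systems without Observations

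**Definition 5.** A *track word* is a sequence of blocks from a tame class. At each block boundary $t$, it has distinct *anchor* states $o_1(t),\dots,o_k(t)$. An excursion *lands* at the next anchor. It is a *jump* if it starts on one track $o_j$ and lands on another. We require:

1. from any state, the next block ends at an anchor with probability at least $1/(2n)$;
2. the jump probabilities of all anchors sum to at most $1/(8n)$.

Consequently, for $t'>t$,
$$\Pr\big(\text{from }o_j(t)\text{, reach }o_j(t')\text{ without jumping}\big)\ge1/(4n).\tag{10}$$
Anchors will be the killing positions.

**Lemma 6.** *Track words are approximable.*

*Proof.* Use $p'$ in place of $p$, so that there are no sinks. Given $\delta$, choose a large $\Lambda$, then $\Delta\ll2^{-\Lambda}$, then $\zeta\ll\Delta$, then a large $J$.

Call a multiple $t$ of $J$ *quiet* if it is at least $2J$ from both ends and the jump probabilities within distance $2J$ sum to at most $\zeta$. Only boundedly many multiples are not quiet.

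Let $U_j(t)$ contain the states whose first anchor, counting time $t$, is on track $j$ with probability at least $1-\sqrt\zeta$. Call $(U_j(t))_j$ the type of $t$. At quiet times, Definition 5 gives two facts, each with error $O(\sqrt\zeta)$. After $J$ unchanged blocks, a walker lies in the set $U_j(t)$ of its last visited track. Two walkers started in $U_j(t)$ can be coupled within $J$ blocks.

Cut the word into $O(1/\Delta)$ intervals, each a single block or of total jump probability at most $\Delta$. In each interval, go from the first quiet time to the last quiet time of the same type. Call this stretch a *loop*, and continue from the next quiet time. There are $O(1/\Delta)$ loops and boundedly many blocks outside them.

Replace the loops from left to right. Let $E$ be the current matrix minus the original one. For the next loop, define:

- $B_j$, the final law from track $j$ at its end;
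- $w_{s,i}$, the probability that the walker from $s$ enters it in $U_i$;
- $Q_{ij}$, the probability that, from its first anchor on track $i$, the first jump starts inside it and goes to $j$.

Deleting the loop changes row $s$ by
$$\textstyle\sum_{i,j}w_{s,i}Q_{ij}(B_i-B_j)+O(\Delta^2+\sqrt\zeta).$$
Put $c_{s,i}(j)=\langle E_s,B_i-B_j\rangle\in[-2,2]$. If $w_{s,i}\sum_jQ_{ij}c_{s,i}(j)\le\delta\Delta$ for all $s,i$, delete the loop. The squared Euclidean norm $\|E\|^2$ grows by $O(\delta\Delta)$.

Otherwise fix a violating pair, so that $w_{s,i}\ge\delta/2$. After each letter, let $a$ be the probability that the current excursion lands off track $i$. Let $x$ be the expected value of $c_{s,i}$ at that landing. Take as targets the positions with
$$2^{-\Lambda/2}\le a\le2^{-\Lambda/2}/p,\qquad x\ge\delta a/2 .$$
Weight each anchor of track $i$ by its probability of being visited before a jump. Omit launches and targets within $J$ blocks of the loop's ends.

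Every jump has a first time with $a\ge2^{-\Lambda/2}$, and $a$ grows by at most a factor $1/p$ per letter. Optional stopping at that time gives $\Gamma\gtrsim\delta\Delta2^{\Lambda/2}$.

Let $e_j$ be the probability of landing off track $j$, set to zero beyond the loop, and put $e=e_i$. Let $b_{\pi,j}$ be the law from the loop's first anchor on track $j$, killed on jumping. By (5), Corollary 1 applies. Use accuracy $\varepsilon_0\ll\kappa,\delta$.

Insert the surrogate. In the two remaining stretches of the loop, delete loops as above and approximate the other blocks. This changes probabilities by $O(\Delta)$. Use the marked version only in row $s$. After success, tilt on the event of leaving the loop outside $U_i$.

By (S5), successful walkers move a mass $y$ to other tracks, where
$$\delta G'2^{(\kappa-1)\Lambda/2}\lesssim y\le2^{-\Lambda/4}.$$
This contributes at most $-\delta y/4$ to the inner product of $E$ with the change. All other changes total $O(2^{(\varepsilon_0-1/2)\Lambda}G'+\Delta)$, which is much smaller than $\delta y$. Hence $\|E\|^2$ decreases.

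At the end, $\|E\|^2=O(\delta)$. Approximate the remaining blocks. ∎

An event may be rare at every time and accumulate over very many launches. The next lemma scales this accumulation.

**Lemma 7.** *Take a task on a track word with $g=o_i(0)$. Let $G_t$ be the probability that the excursion from $o_i(t)$ hits a target, and put $\Gamma=\sum_tG_t$. If $G+(Mf)(g)\le2^{\varepsilon''r}\Gamma$, with $\varepsilon''\ll\varepsilon$ and $\Lambda$ large, the task has a bounded $\varepsilon$-solution.*

*Proof.* By dropping launches we may assume $\Gamma\le2$. Then (10) gives $\Gamma\lesssim G$. Choose
$$\varepsilon''\ll\varepsilon'\ll\varepsilon_2\ll\varepsilon_1\ll\kappa\ll\varepsilon,$$
and let $C$ be the constant in (S0) from Lemma 5 at accuracy $\varepsilon'$.

Call the task *far* if $\theta R\ge20C\Lambda$, and *near* otherwise. In the near case we will obtain $\theta'=\theta$. We may therefore replace $r$ by $R$, divide $\varepsilon$ by $40C$, and choose the parameters again. Also add $\min(2^r,G/M(g,s'))$ to $f(s')$, normalizing by a constant. In this case (S3) follows from (S4), and $f\gtrsim G$ everywhere.

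*Potentials.* Regard all final positions as landings off every track. Regard each initial state as an extra track with one anchor, whose excursion is always a jump.

Let $v$ range over the unit vectors, the vector $1$, and $2^{-r}f$. Let $\varphi$ be the conditional expectation of the final $v$, plus $2^{-2R/\varepsilon}$. At an anchor, let $\Phi$ be the maximum of $\varphi$ over that anchor and the later ones on its track. At the end, put $\Phi=\varphi$. By (10), $\varphi\le\Phi\le4n\varphi$.

The *ratio* of a jump is $\Phi(\text{landing})/\Phi(\text{start})$. Let $z(t)$ be the sum of $\mathbb E[\text{ratio};\text{jump}]$ over all $v$ and all anchors at time $t$. By harmonicity and (10), each dyadic range of $\Phi$ on a track contributes $O(1)$. Hence $\sum_tz(t)\lesssim R$.

*Windows.* Apply Lemma 5 with weight one on the retained anchors of track $i$. Let $e$ be the expected final value of $2^{-r}f$ on the event that the next landing is off track $i$. The further costs are
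$$e_{v,j}=\mathbb E[\Phi(\text{landing});\text{ landing off track }j],$$
normalized by a constant. Estimates (5) and (10) give (6).

For a launch at time $t$ of size $q$, its *zone* is $[t-q^5,t+q^5]$. Put
$$\mu(t)=\sum_{t'\in\text{zone}}z(t')+\sum_{v,\,j,\,t'\le t}\frac{\mathbb E_{o_j(t')}\big[e_{v,j}^{[q]}(X_t);\ \text{no landing in }(t',t]\big]}{\Phi(o_j(t'))}.$$
For fixed $q$, estimate (5) gives $\sum_t\mu(t)\lesssim q^{10}$. By Markov's inequality, we may retain only launches with $\mu(t)\le q^{13}G_t/\Gamma$.

Select disjoint zones greedily, in decreasing order of $G_t$. A selected launch excludes total probability $O(q^5G_t)$, because launches of size $q'$ have $G_t\le2^{r+1-q'}$. Thus the selected launches satisfy $\sum q^6G_t\gtrsim\Gamma$.

Boost their surrogates and call them *windows*. Index the data of a window by $w$.

In the far case, $\theta_w<\theta$, so $\Lambda_w\ge\Lambda/\varepsilon'$. Losing a constant factor, retain windows whose $\Lambda_w$ agree within a factor 2 and whose $\theta_wR$ agree within $\Lambda$. Define
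$$\Lambda'=\theta'R=\max_w\max(\theta_wR,\sqrt{\varepsilon'}\Lambda_w).$$
Then $\theta'\le\theta/2$ and $\Lambda'\ge\Lambda/\sqrt{\varepsilon'}$. In the near case put $\theta'=\theta$. In both cases (S0) holds, and
$$\Lambda'\le4\Lambda_w,\qquad 0\le(\theta'-\theta_w)R\le3\sqrt{\varepsilon'}\Lambda_w .$$

Put $B_w=2^{\varepsilon_2\Lambda_w}(G_w/\Gamma)^{\theta_w}$. By (7) and Hölder's inequality, $B_w$ bounds the sum of $\mathbb E[\text{ratio}^{\theta'}]$ over plain jumps meeting window $w$. It also bounds this sum over original jumps starting in its zone. An excursion crosses half a zone with probability below $2^{-q^3}$, which is negligible throughout.

The choice of $\Lambda'$ and (1) give
$$B_w\le2^{O(\varepsilon_2)\Lambda'}\min\big(1,\ 2^{-\kappa(\Lambda_w-\Lambda)/2}G'_w\Gamma^{-\theta'}\big),\tag{11}$$
and $\sum_wG'_w\ge2^{-\varepsilon_2\Lambda'}\Gamma^{\theta'}$. Moreover,
$$\mathbb E_w^{\rm marked}e_{v,i}^{\theta'}\le2^{\varepsilon_2\Lambda'}G'_w\big(1+\varphi(g)/\Gamma\big)^{\theta'}.\tag{12}$$
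In the far case, this follows from (8). In the near case we need it only for $v=1$, where it follows from (9) and $f\gtrsim G$.

*The construction.* Put $\tau=2^{-\varepsilon_1\Lambda'}\Gamma^{\theta'}$. If some $G'_w\ge\tau$, use that window alone. Otherwise use windows with $\tau\le\sum G'_w\le2\tau$. Their number is bounded. Substitute them for their stretches of the original word.

In the marked version, a window is marked whenever the walker enters at its anchor on track $i$ before any success.

Let $B=\sum B_w$. With several windows, (11) and (12) bound both $B$ and the total marked jump probability by $2^{-\varepsilon_1\Lambda'/2}$. As in (10), the walker reaches each launch with probability $\gtrsim1$. Thus $G'\gtrsim\sum G'_w\ge\tau$, proving (S1).

*Final states.* For each run, select the last jump out of its initial track, then the last jump out of the track reached, and so on. At most $n+1$ jumps are selected. Since $\Phi$ decreases along tracks, the final $v$ is at most the initial $\Phi$ times the product of their ratios.

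Sum over launch times, bounding waiting probabilities by one. By Hölder's inequality, unchanged jumps contribute $\lesssim R^{\theta'}$ per factor, and window jumps contribute $B$. From any anchor or initial state, therefore,
$$\mathbb E^{\rm plain}v^{\theta'}\le2^{O(\varepsilon_2)\Lambda'}\varphi^{\theta'}.\tag{13}$$
Runs with a selected window jump satisfy this bound with an extra factor $B$.

This proves (S2). In the far case, split according to whether the last jump out of track $i$ is marked. Then (12), (13) and $G'\gtrsim\tau$ prove (S3).

*Loss.* There are four cases for the selected jumps.

1. All are unchanged. By (10), their contribution is $\lesssim(Mf^\theta)(g)\le2^{\varepsilon''\Lambda}\Gamma^\theta$. This is at most $2^{\varepsilon\Lambda/2}G'$ in both regimes.
2. The first is marked and the rest are unchanged. By (10), Jensen's inequality and (9), the contribution is $\lesssim2^{\varepsilon'\Lambda}G'$.
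3. None is marked, but one meets a window. Use $f^\theta\le2^\Lambda(2^{-r}f)^{\theta'}$ in (13). The contribution is at most $2^{(\theta-\theta')r+O(\varepsilon_2)\Lambda'}B\Gamma^{\theta'}$. By (11), this is at most $2^{O(\varepsilon_2)\Lambda}G'$ in the near case and $G'$ in the far case.
4. The first is marked and a later one meets a window. Then $B\le2^{-\varepsilon_1\Lambda'/2}$. Inequality (13), with (9) in the near case and (12) in the far case, bounds the contribution by $G'$.

This proves (S4).

*After success.* Couple the plain continuation with the original one. The two walkers meet again in each later zone unless one of them jumps there, apart from a negligible probability. The argument for (13) bounds the difference in each final probability by $2^{O(\varepsilon_2)\Lambda'}B\varphi^{\theta'}$.

With several windows, this is at most $(\varepsilon/10n)\varphi^\theta$ in the near case and $2^{-2\Lambda}$ in the far case. With one window there is no difference. Together with (S5) for the successful window, this proves (S5).

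Finally, approximate the unchanged stretches by Lemma 6. The marking rule only inspects states at window boundaries, so sufficiently accurate approximations preserve all estimates. ∎

**Lemma 8.** *Track words are tame.*

*Proof.* For a set $F$ of tracks, let $\Gamma_F$ be the probability of hitting a target no later than the first visit to $F$. We prove, by downward induction on $|F|$, that a task is solvable whenever
$$G+(Mf)(g)\le2^{\varepsilon''r}\Gamma_F,\qquad\varepsilon''\ll\varepsilon .$$
The case $F=\emptyset$ proves the lemma.

If the first excursion accounts for half of $\Gamma_F$, apply Corollary 2. Otherwise, some track $j\notin F$ is the last one visited before the hit on runs of probability at least $\Gamma_F/(2n)$.

Let $\rho(t)$ be the probability that the first visit to $F\cup\{j\}$ is at $o_j(t)$. Let $\Gamma(t)$ be the sum of the hitting probabilities of excursions from track $j$ at times at least $t$, capped at one. Let $H(t)$ be the hitting probability plus the expected loss from $o_j(t)$. Then
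$$\textstyle\sum\rho(t)\Gamma(t)\ge\Gamma_F/(2n),\qquad\sum\rho(t)H(t)\le2^{\varepsilon''r}\Gamma_F .$$
For some integer $q\ge1$, the times satisfying
$$2^{-q}\le\Gamma(t)\le2^{1-q},\qquad H(t)\le4n2^{\varepsilon''r}\Gamma(t)$$
therefore have $\rho$-mass $\gtrsim2^q\Gamma_F/q^2$. Let $t^*$ be the last such time with $\rho(t^*)>0$.

Lemma 7 solves the suffix task from $o_j(t^*)$. Its hitting probability is $G_1\gtrsim2^{-q}$.

On the prefix, take the anchors of track $j$ as targets, with the offset and loss of Lemma 4. By (10), its hitting probability is $\lesssim G/G_1$. It satisfies the induction hypothesis for $F\cup\{j\}$ with $2\varepsilon''$. By (10) and (S5), success leads to $o_j(t^*)$ with probability $\gtrsim1$.

The product of the two hitting probabilities is within a factor $2^{2\varepsilon''R}$ of $G$. Lemma 4, applied to $2^{-r}f$ and the final-state indicators, completes the solution. ∎

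**Theorem 2.** *For every alphabet as in Section III-A, the class of all words is tame.*

*Proof.* Let $\rho_k(M)=\max_I\sum_J|\det M_{I,J}|$, over sets $I,J$ of size $k$. By Cauchy–Binet, $\rho_k$ is submultiplicative. Each sum is at most the probability that independent walkers from $I$ end at distinct states.

Fix $\beta\ll1/n$, and let $\mathcal W_k$ contain the words with $\rho_k\ge1-\beta$. Then $\mathcal W_1$ contains all words, and $\mathcal W_{n+1}$ is empty. Single letters are tame, since $G\ge p$ and the letter solves its own task for large $\Lambda$.

Assume $\mathcal W_{k+1}$ is tame, and take a word in $\mathcal W_k$. Cut it greedily into shortest nonempty factors outside $\mathcal W_{k+1}$. Each is a letter, possibly preceded by a word of $\mathcal W_{k+1}$. Group a bounded number of factors into each block, so that $\rho_{k+1}\le\beta$ on every block. By Corollary 2, the blocks and the final remainder form a tame class.

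There are $k$ initial states whose independent walkers end apart with probability at least $1-\beta$. Assign each final state to the walker most likely to end there. This gives disjoint sets $U_j$ that walker $j$ misses with probability at most $n\sqrt\beta$.

Let $\pi_t^j$ be the law of walker $j$, and let $o_j(t)$ be its most likely state. From $o_j(t)$, the set $U_j$ is missed with probability $O(\sqrt\beta)$. So walker $j$ ever visits another track with probability $O(\sqrt\beta)$. It occupies each of its own anchors with probability at least $1/n$. This gives the second condition of Definition 5.

For the first condition, take a row of the block ending at $t$. Together with the $k$ rows $\pi_t^j$, it has all $(k+1)$-minors of size $O(\beta)$. The matrix $(\pi_t^j(o_i(t)))$ has diagonal entries at least $1/n$ and other entries $O(\sqrt\beta)$.

By Cramer's rule, the row is within $O(\beta)$ of the combination $\sum c_j\pi_t^j$ that agrees with it on the anchors. If its anchor mass were below $1/(2n)$, then $\sum|c_j|<2/3$. This is impossible for a stochastic row.

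Lemma 8 and Corollary 2 now show that $\mathcal W_k$ is tame. ∎

## V. Stopping Rule and Abstraction Refinement

### A. Steps and signals

Fix $\varrho<\varrho'$. Let $\mathcal A_N\subseteq\mathbb R^S$ be the downward closed convex hull of the goal probability vectors obtained in $N$ actions under $\varrho'$-perturbations. These polyhedra increase with $N$. Suppose
$$\mathcal A_{N+1}\subseteq\mathcal A_N+\eta\mathbf 1.\tag{14}$$
Write $\mathcal A=\mathcal A_N$ and $V(b)=\max_{\alpha\in\mathcal A}\langle b,\alpha\rangle$.

Consider an adversary that makes at most $\ell$ actions, chooses $\alpha\in\mathcal A$, and receives $\alpha(\text{current state})$. By backward induction, its expected payoff from $b$ under any $\varrho'$-perturbation is at most $V(b)+\ell\eta$. This remains true if the adversary and the perturbation share random coins.

From now on, pair each action with a kernel within a factor $\varrho$ of $P$, and replace $p$ by $p/\varrho$. All further perturbations have total size $O(\varepsilon)$, where $\varepsilon\ll\varrho'/\varrho-1$.

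Cut a finite adversary into *steps* as follows. A step ends at a leaf, or as soon as its observation sequence has probability at most $1/2$ from every state. At each depth it has at most $n$ inner nodes. Including exits, it has at most $n+n^2/p$ possible nodes at each depth.

**Lemma 9.** *Readings of steps are tame. For every $\zeta$ there is $\eta$ such that (14) bounds by $V(b)+\ell\zeta$ the payoff of any adversary made of $\ell$ perturbed steps or actions.*

*Proof.* Number the nodes at each depth, and use pairs (node number, state) as states of a word. For each number, a letter specifies either an action and its successor numbers, or an exit. Continuing exits lead to absorbing copies of the states. Tokens are sinks. Every word over these letters defines an adversary, because node numbers are observable.

Round token probabilities below a small $p'$ to zero, and apply Theorem 2. Since $C_\varepsilon$ and $\Lambda_\varepsilon$ do not depend on $p'$, the rounding error can be made negligible. Walkers that have not exited at the end receive the maximal cost. Their entries in the original matrix are zero.

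A perturbation of this word may bias a token. Implement it by multiplying the real transition to that exit by the resulting conditional mean factor, and draw the token without bias. Each run draws at most one token, so token probabilities change by a factor $1+O(\varepsilon)$. Conditions (S0)–(S5) are preserved after adjusting the accuracy.

For the second claim, take one step with an optimal perturbation depending on node and state. Group its exits by their terminal vectors, which may be taken in $[0,1]^S$, rounded to $\zeta/4$. Give each group an absorbing copy of $S$. Theorem 2 approximates the step by boundedly many actions. Choose $\eta$ accordingly and use backward induction. ∎

A *round* consists of $J$ steps, or ends earlier at a leaf.

**Lemma 10.** *Suppose that, given the past, every non-leaf exit of a step has probability at most $2/3$. Using shared coins and a perturbation of size $O(\varepsilon)$, the perturbation can send one of $n+1$ messages to the adversary during each complete round. Averaged over the coins, the law of the run is unchanged. Given the run, the error probability is at most $O(n)2^{-c\varepsilon^2J}$, for an absolute $c>0$.*

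*Proof.* For each message and exit $\omega$, draw an independent sign $k_\omega$. Using the signs of the intended message, weight exit $\omega$ by
$$1+\varepsilon\Big(k_\omega-\sum_{\omega'}\Pr(\omega')k_{\omega'}\Big).$$
Conditional expectations implement this weight transition by transition. It has mean one both over exits and over signs.

Given the run, the signs of the observed exits are independent. Their mean is at least $\varepsilon/3$ for the intended message and zero for the others. Hoeffding's inequality applies. ∎

By the last assertion of Lemma 1, this lemma also applies after the tilts used below.

### B. The stopping rule

**Theorem 3.** *From $n,p,\varrho<\varrho'$ and $\delta$, one can compute $\eta>0$ such that (14) implies $v_\varrho\le v_{\varrho'}^N+\delta$.*

*Proof.* Suppose the conclusion fails.

*A minimal violation.* Some finite adversary has a value vector outside $\mathcal A+\delta\mathbf 1$. Choose a minimal subtree whose vector must be lowered by some $u\ge\delta$ to enter $\mathcal A$. Subtract $u$ from the value vectors at all its nodes.

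The resulting vectors $\alpha_h$ form a martingale along the run and all lie in $\mathcal A$. At leaves, $\alpha_h+\delta\mathbf 1\in\mathcal A$. The root vector lies on the boundary, so some distribution $b^*$ satisfies $\langle b^*,\alpha_{\rm root}\rangle=V(b^*)$.

Let $s^*$ be a most likely state of $b^*$, and put $c=\alpha_{\rm root}(s^*)$. All values of $\alpha$ are within 1 of $c$.

*Parameters.* For nonempty $U\subseteq S$, put
$$\mathrm{lev}(U)=\max_{\alpha\in\mathcal A}\min_{s\in U}\alpha(s).$$
By minimax, $\mathrm{lev}(U)=V(b_U)$ for a distribution $b_U$ on $U$. Let $s_U$ be a most likely state of $b_U$.

Given $\gamma\le\min(\delta/2,1/3)$, put $\delta_1=\varepsilon\gamma^2/2$. Take $\varepsilon_0\ll\kappa,\delta_1$, the corresponding $C$ of Corollary 1, and a large $\Lambda$. Put $\zeta=2^{-(C+2)\Lambda}$ and $\ell=\lceil2^{2\Lambda}\rceil$. Choose $J=O(\Lambda)$ so that the total signalling error in $\ell+2$ rounds is at most $\zeta$.

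Replacing $\gamma$ by $\zeta/4$ at most $2^n$ times, we ensure that
$$\text{no }U\text{ has }\ \zeta<|\mathrm{lev}(U)-c|<4\gamma .\tag{15}$$
Choose $\eta$ small enough for all these finitely many choices. By Lemma 9, every bounded adversary constructed below then has
$$\text{expected payoff from }b\ \le\ V(b)+\zeta .\tag{16}$$

*Cashing out.* At a round boundary $(h,s)$, the perturbation can announce $s$. After the round, the adversary chooses the best vector in $\mathcal A$ for the resulting conditional law. If a leaf comes first, it uses $\alpha+\delta\mathbf 1$. Call this *cashing out*. Its expected payoff, ignoring signalling errors, is denoted by $w(h,s)$. Clearly $w\ge\alpha$.

By (15), every nonempty set $\{s:\alpha_h(s)>c-\gamma\}$ has level at least $c-\zeta$. Hence
$$w\ge c-\zeta-\Pr(\alpha\le c-\gamma\text{ at the end of the round}).\tag{17}$$

A round boundary is a *win* if $w\ge c+\gamma$. It is a *stop* if it is a win or $\alpha\le c-\gamma$. Every leaf is a stop. Define the reward $y$ at the first stop as $(1+\varepsilon)(w-c)$ at a win, and $\alpha-c$ otherwise. Then $|y|\le4$. Optional stopping from $s^*$ gives $\Pr(\text{win})\ge\gamma/2$, and therefore
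$$\mathbb Ey\ge\delta_1.\tag{18}$$

A win within $\ell$ rounds has probability $\lesssim\zeta$. To see this, start from $b^*$ and follow the adversary for $\ell+1$ rounds. If the initial state was $s^*$, cash out at the first stop and weight early wins by $1+\varepsilon$. Otherwise finish with $\alpha$. The payoff exceeds $V(b^*)$ by at least $\varepsilon\gamma\Pr(\text{early win})/(2n)-O(\zeta)$. Now use (16).

*Renewals.* Enlarge the hidden state to remember the state at the start of the round. At its end, let $b$ be the law of the current state given that initial state and the observations. Put $U=\{s:b(s)\ge\gamma/n\}$. A position that is not a stop is a *renewal* if $\mathrm{lev}(U)\le c+\zeta$ and its current state is $s_U$.

If $\mathrm{lev}(U)>c+\zeta$, then (15) gives $V(b)\ge c+3\gamma$. From a boundary with $w<c+\gamma$, such non-leaf outcomes have probability at most $1-\gamma$. So the next boundary is a stop or a renewal with probability at least $\gamma^2/n$.

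Take stops and renewals as killing positions. Since $J=O(\Lambda)$, the killing assumption of Section III-C holds.

Call a renewal *calm* if no state of $U$ is a stop and each has probability at most $2^{-\Lambda}$ of stopping at the next boundary. By (17), these states cash out for at least $c-2^{1-\Lambda}$. A stop or calm renewal occurs within two rounds with probability $\gtrsim2^{-\Lambda}$. Waiting more than $\ell$ rounds for one therefore has negligible probability.

*Targets.* After each action, let $a$ be the probability of stopping before the next calm renewal. Let $x$ be the expected reward on that event.

At a calm renewal, $x\lesssim2^{-\Lambda}$. Indeed, start from $b_U$ and cash out all states other than $s_U$. From $s_U$, cash out at the next stop or calm renewal, weighting wins by $1+\varepsilon$. If $x>0$, the payoff is at least $c+x/(2n)-O(2^{-\Lambda})$. Since $V(b_U)\le c+\zeta$, inequality (16) proves the claim.

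Split (18) at calm renewals. The initial part contributes at most $\delta_1/8$, because early wins are unlikely. Parts starting with $a\ge2^{-\Lambda/2}$ have $x\le\delta_1a/8$. They contribute at most $\delta_1/8$ in total, because the expected sum of their values of $a$ is at most one.

In each remaining part, stop when $a$ first reaches $2^{-\Lambda/2}$. Take as targets the positions with
$$2^{-\Lambda/2}\le a\le2^{-\Lambda/2}/p,\qquad x\ge\delta_1a/4 .$$
First passages outside this set contribute at most $\delta_1/4$. Targets therefore contribute at least $\delta_1/2$.

Weight each renewal by its probability of being visited before the first stop. Each target has $x\le4\cdot2^{-\Lambda/2}/p$, so $\Gamma\gtrsim2^{\Lambda/2}$.

*The contradiction.* Let $e$ be the probability that $\alpha\le c-\gamma$ at the end of the first complete round from the current position, or at an earlier leaf. Before the first stop,
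$$e^{[q]}\lesssim q^4\Pr(\text{stop within }q^5\text{ steps}).$$
Thus $\sum\mathrm{Occ}\cdot e^{[q]}\lesssim q^9$. Likewise $\sum\nu\langle b_U,e^{[q]}\rangle\lesssim q^9$, because each state of $U$ has conditional probability at least $\gamma/n$.

Use three labels, with probabilities $(a+x/4)/2$, $(a-x/4)/2$ and $1-a$. Here $(a,x)$ is $(1,y)$ at a stop and $(0,0)$ on arrival at a calm renewal.

Corollary 1 gives a renewal and a surrogate with $G'\ge2^{-C\Lambda}$. Run it from $b_U$, marked when the initial state is $s_U$. After the walker is handed back, follow the original adversary.

Unsuccessful walkers cash out in the first complete round. By (17), their total deficit below $c$ is at most $2^{1+(\varepsilon_0-1/2)\Lambda}G'+\zeta$.

Successful walkers cash out at the first stop or calm renewal. By (S5), given success, a stop comes first with probability of order $2^{-\Lambda/2}$. The expected reward on that event is $\gtrsim2^{-\Lambda/2}$.

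From the moment of success, tilt on this event by Lemma 1, and weight wins by $1+\varepsilon$. The tilt multiplies all runs in the event by the same factor, which is $\gtrsim2^{\kappa\Lambda/2}$. For some $c_1>0$ independent of $\Lambda$, the total payoff is at least
$$c+G'2^{-\Lambda/2}\Big(c_12^{\kappa\Lambda/2}-O\big(2^{\varepsilon_0\Lambda}\big)\Big)-O(\zeta)\ >\ c+2\zeta .$$
Since $V(b_U)\le c+\zeta$, this contradicts (16). ∎

*Proof of Theorem 1.* Whenever (14) fails, choose a vector in $\mathcal A_{N+1}\cap[0,1]^S$ witnessing the failure. These vectors are pairwise more than $\eta$ apart in the maximum norm. So (14) holds for some $N\le(1+1/\eta)^n$. Apply Theorem 3. ∎

### C. Abstraction refinement

Let $\mathcal Q$ be a POMDP with countably many states and finitely many actions and observations. Put $v_+(\mathcal Q)=\inf_{\varrho>1}v_\varrho(\mathcal Q)$.

**Definition 6.** Take a finite partition of the states that respects $\phi_1$ and $\phi_2$. A rational kernel $\mathcal P$ on its blocks is a *$\varrho$-abstraction* if, from every concrete state and under every action, the probability of each next block and observation is within a factor $\varrho$ of the abstract probability.

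The proofs above use only the joint kernel, so they apply to $\mathcal P$. Projecting runs of $\mathcal Q$ gives a $\varrho$-perturbation of $\mathcal P$. Conversely, a $\varrho'$-perturbation of $\mathcal P$ lifts to a $\varrho\varrho'$-perturbation of $\mathcal Q$. Hence
$$v_1(\mathcal Q)\le v_\varrho(\mathcal P),\qquad v_{\varrho'}(\mathcal P)\le v_{\varrho\varrho'}(\mathcal Q).\tag{19}$$

Suppose $\varrho_i$-abstractions $\mathcal P_i$ can be computed, with rational $\varrho_i>1$ tending to one. For a finite rational $\mathcal Q$, one may take $\mathcal P_i=\mathcal Q$. Iteration $i$ proceeds as follows.

1. Apply Theorem 1 to $\mathcal P_i$ with parameters $\varrho_i,\varrho_i^2,1/i$. If $v_{\varrho_i^2}^N(\mathcal P_i)+1/i\le\chi$, return *satisfied*.
2. If $\varrho_i^{-k}v_1^k(\mathcal P_i)>\chi$ for some $k\le i$, return the maximizing adversary and its goal paths as a real counterexample.
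3. Otherwise refine to $\mathcal P_{i+1}$.

**Theorem 4.** *Given such abstractions, the procedure is sound. It terminates whenever $\chi<v_1(\mathcal Q)$ or $\chi>v_+(\mathcal Q)$.*

*Proof.* By Theorem 1 and (19), the number in the first test lies between $v_1(\mathcal Q)$ and $v_{\varrho_i^3}(\mathcal Q)+1/i$. The latter tends to $v_+(\mathcal Q)$.

Abstract and projected concrete paths of length $k$ have probabilities within a factor $\varrho_i^k$. So the number in the second test is at most $v_1^k(\mathcal Q)$ and tends to it for fixed $k$. Both claims follow. ∎

**Remark.** If $\chi<v_+$, arbitrarily small perturbations violate the specification. Apart from the single threshold $\chi=v_+$, the procedure therefore proves everything that any method sound under small perturbations could prove.

## VI. Example

Consider a variant of the automaton of Gimbert and Oualhadj [4], with one observation and parameters $0<x,y<1$. A trial begins with a hidden fair choice of left or right. Each action $a$ keeps a left trial alive with probability $x$ and a right trial alive with probability $y$. Action $b$ sends a live left trial to the goal and a live right trial to a losing state. It restarts a dead trial.

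After $k$ actions $a$, the odds of the goal against the losing state are $(x/y)^k$. Thus $v_1=1/2$ for $x\le y$, and $v_1=1$ for $x>y$. Take $\chi=0.6$.

If $x>y$, the procedure finds a counterexample. If $x<y$ and $\varrho^2x\le y$, the perturbed odds in every trial are at most $\varrho^2$. Hence $v_+=1/2$, and the procedure proves the specification.

Termination is not guaranteed when $x=y$. In that case the specification holds, but arbitrarily small perturbations raise the value to one.

## VII. Conclusion and Future Work

For every finite POMDP, an arbitrarily small support-preserving perturbation suffices to bound an unbounded until probability by a computation with a finite horizon. Specifications that hold with a margin can therefore be proved without structural assumptions.

The proof uses Dickson's lemma repeatedly and gives no practical bound. The true complexity, nested probabilistic operators and general $\omega$-regular specifications are left open.

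## Appendix: Shortening Min-Plus Products

We prove Lemma 2. Here a letter is one of the matrices $D_t$.

A *sheet* assigns heights $y_t(s)\in[0,1]$ to states at times $0,\dots,m$. It charges $(y_{t-1}(s)-y_t(s'))^+$ for a move in letter $t$, multiplied by the factor given to that letter. Let $T$ be the total weight.

**Claim.** For $d$ sheets and any $\lambda\in(0,1]$, there is a selection of price at most $(1+\varepsilon)\lambda T+N(n,d,\varepsilon)$ such that, in every sheet, every path from $s$ to $s'$ pays at least $\lambda(y_0(s)-y_m(s')-\varepsilon)$.

To deduce Lemma 2, use one sheet for each positive entry $D(s,s')$. Its heights are the remaining distances to $s'$, divided by $\min(D(s,s'),V)$ and capped at one.

Call a state *interior* if its height lies in $(0,1)$. Let $w$ denote the number of interior states of a sheet at a given time. We prove the claim, for all $d$ and $\varepsilon$, by induction on
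$$\mu=\max_t\sum_{\text{sheets}}(2w-1)^+ .$$
It suffices to obtain error $O(d\varepsilon)$.

### A. Segments

At the start of a segment, choose an interior height $p_0$ in each sheet. Let $\rho(t)$ be the distance from $p_0$ to the nearest interior height, or 1 if there is none. If the sheet starts without interior states, put $p_0=0$ and $\rho\equiv1$. Let $\rho^*(t)$ be the running maximum. The *spread* is the diameter of the interior heights.

End the segment at the first later time when every sheet has spread at most $\varepsilon\rho^*(t)$, or at time $m$. Write $\Delta$ for a sheet's final $\rho^*$. When $\mu=0$, every segment is a single letter.

Isolate the first and last letters, and each letter at which some $\rho^*$ first exceeds $\varepsilon\Delta$. Also cut where each $\rho$ attains $\Delta$. This gives $O(d)$ *parts*. In a part that is not an isolated letter, each sheet is either *early*, with $\rho\le\varepsilon\Delta$ throughout, or *late*, with $\rho^*>\varepsilon\Delta$ throughout.

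Divide $[p_0-2\Delta,p_0+2\Delta]$ into slabs of width at most $\varepsilon^2\Delta$, and add the two outer slabs. In an early sheet, remove $[p_0-\varepsilon\Delta,p_0+\varepsilon\Delta]$. Clipping heights to a slab and rescaling gives a new sheet. The slab charges, multiplied by their widths, sum to at most the old charge.

This operation reduces $\mu$. At every time in the part, some sheet has spread greater than $\varepsilon\rho^*$. If it is early, it loses an interior state. If it is late, its interior states do not all lie inside one slab. No sheet's contribution increases.

Apply induction to these parts, and give each isolated letter the factor $\lambda$. The segment now has price at most $(1+\varepsilon)\lambda t+N'$, where $t$ is its weight. Between part boundaries, every path pays at least
$$\lambda\big(\text{height drop}-O(d\varepsilon)\big).\tag{20}$$
Using only the inner slabs gives the same bound for heights clipped to $[p_0-2\Delta,p_0+2\Delta]$, with error $O(d\varepsilon)\Delta$.

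### B. Through charges

A *through path* is interior at all part boundaries. Consider a segment other than the first or last. Let $e_0,e_1$ be its initial and final spreads, and let $p_1$ be the next reference height. Then $e_1\le\varepsilon\Delta$.

A through path is at distance at least $\Delta$ from $p_0$ at one part boundary. It therefore pays at least $\lambda c$, where
$$c=\Big[\max\big(p_0-p_1,\ \Delta-(p_1-p_0)^+\big)-e_0-C\varepsilon\Delta\Big]^+,\qquad C=O(d).$$
If some part boundary has no interior state, there is no through path, and we put $c=2$.

Let $\varepsilon_1=(C+1)\varepsilon\le1/2$. Average the lower bounds $(p_0-p_1)^+$ and $\Delta-(p_1-p_0)^+$ on $c+e_0+C\varepsilon\Delta$, with weights $1-\varepsilon_1$ and $\varepsilon_1$. This gives
$$c\ge(1-\varepsilon_1)(p_0-p_1)+e_1-e_0 .$$
The bound telescopes. Between any two segment boundaries with interior states,
$$\textstyle\sum c\ge\text{drop in reference height}-O(d\varepsilon).\tag{21}$$

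### C. Deleting loops

The *type* of a segment boundary records $g_t$, which states have height zero, interior height or height one in each sheet, and the reference heights rounded to $\varepsilon$. A *loop* is an interval whose ends have the same type.

Consider the sequence of segments without its first and last members. For any $\varepsilon'>0$, we can delete loops and give the retained segments factors in $[\lambda,1]$ so that the price is at most $(1+\varepsilon')\lambda T+N''$. In every sheet, we also obtain the following.

1. The new total through charge is at least $\lambda$ times the old total.
2. Between retained boundaries, the new charge is at least $\lambda(\min(2,\bar c)-\varepsilon')$. Here $\bar c$ is the old charge of that interval with at most one loop removed. No loop is removed if the interval is a prefix or a suffix.

We prove this by induction on the number of types at inner boundaries. A single segment is immediate. Otherwise choose an inner type and cut at all its occurrences. The resulting pieces have fewer inner types, and all but the two end pieces are loops.

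Scale the end pieces by $\lambda$, using induction with a smaller error. Do the same for each loop in which the cumulative charge from the first occurrence, or to the last occurrence, crosses a multiple of $\varepsilon'/4$ in $[0,2]$. These boundedly many pieces divide the other loops into groups. Also scale by $\lambda$ every loop of weight at least $\varepsilon''T$, where $\varepsilon''\ll\varepsilon'/d$.

For the remaining loops of each group, choose a vertex of the nonempty polytope
$$0\le x_j\le1,\qquad\sum x_jt_j=\lambda\sum t_j,\qquad\sum x_jc_j=\lambda\sum c_j\ \text{ in each sheet}.$$
At most $d+1$ coordinates are fractional. Delete loops with $x_j=0$, and keep those with $x_j=1$ unchanged. Scale the others by $\max(x_j,\lambda)$, using induction.

Only boundedly many pieces incur an additive overhead, and the fractional pieces have small weight. This proves the price bound. Complete groups retain a fraction $\lambda$ of their charge, which proves item 1.

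In a prefix or suffix, the incomplete group loses at most $\varepsilon'/4$ of old charge, unless the cumulative charge has already reached 2. A general interval either lies in one piece, or consists of a suffix of a piece, a loop and a prefix of a piece. This proves item 2.

Finally, give the first and last segments the factor $\lambda$, and use (20) for them. In the middle, restrict a path to begin at its last part boundary of height one, if there is one. End it at the first subsequent boundary of height zero, if there is one. What remains is a through path with at most two partial segments attached.

Apply (20) to the partial segments, and item 2 with (21) to the through path. Removing one loop changes the reference height by at most $\varepsilon$. The total error is $O(d\varepsilon)$, which proves the claim. ∎

## References

[1] X. Zhang, B. Wu and H. Lin, "Counterexample-guided abstraction refinement for POMDPs," arXiv:1701.06209, 2017.

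[2] A. Condon and R. J. Lipton, "On the complexity of space bounded interactive proofs," *FOCS*, 1989.

[3] O. Madani, S. Hanks and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artificial Intelligence*, vol. 147, 2003.

[4] H. Gimbert and Y. Oualhadj, "Probabilistic automata on finite words: Decidable and undecidable problems," *ICALP*, 2010.

[5] N. Fijalkow, H. Gimbert, F. Horn and Y. Oualhadj, "Two recursively inseparable problems for probabilistic automata," *MFCS*, 2014.

[6] G. Norman, D. Parker and X. Zou, "Verification and control of partially observable probabilistic systems," *Real-Time Systems*, vol. 53, 2017.

[7] A. Bork, S. Junges, J.-P. Katoen and T. Quatmann, "Verification of indefinite-horizon POMDPs," arXiv:2007.00102, 2020.

[8] A. Asadi, K. Chatterjee, D. Lurie and R. Saona, "Revealing POMDPs: Qualitative and quantitative analysis for parity objectives," arXiv:2511.13134, 2025.

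[9] N. Fijalkow, A. Ghosh, R. Kniazev, G. A. Pérez and P. Vandenhove, "Approximating the reachability value of posterior-deterministic POMDPs," arXiv:2602.07473, 2026.

[10] M. Fränzle, "Analysis of hybrid systems: An ounce of realism can save an infinity of states," *CSL*, 1999.

[11] E. Asarin and A. Bouajjani, "Perturbed Turing machines and hybrid systems," *LICS*, 2001.

[12] T. Colcombet and L. Daviaud, "Approximate comparison of functions computed by distance automata," *Theory of Computing Systems*, vol. 58, no. 4, pp. 579–613, 2016.

[13] D. Blackwell, "Finite non-homogeneous chains," *Annals of Mathematics*, vol. 46, 1945.

[14] I. M. Sonin, "The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems," in *Markov Processes and Related Topics*, IMS, 2008.

[15] L. E. Dickson, "Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors," *American Journal of Mathematics*, vol. 35, 1913.
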